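# PROJECTIVE CENTERING, HILBERT GEOMETRY, AND THE DETERMINISTIC PROJECTION COMPLEXITY OF CONVEX PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** This paper studies the number of weighted least-squares projections that a deterministic algorithm needs to minimize a linear function on $C\cap L$. Here $C$ is a known convex body, the subspace $L$ is accessible only through projections onto it, and other computation is not counted. The *centering ratio* $\rho$ of $C$ is the infimum of the numbers $R$ such that every interior point can be moved by a projective transformation to the center of two balls, of radii $1$ and $R$, between which the image of $C$ lies. For every $C$, in every dimension, the worst-case number $N$ of projections needed for relative accuracy $\varepsilon\le 1/2$, over centered projective images of $C$, satisfies

$$\kappa_1\sqrt{\rho}\;\le\; N\;\le\;\kappa_2\,\rho\log(2\rho/\varepsilon)$$

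with absolute constants. Neither exponent of $\rho$ can be improved. If $D$ is the supremum of the Banach–Mazur distances from the tangent norms of the Hilbert metric of $C$ to Euclidean space, then $D\le\rho\le162D^3$. Thus Hilbert geometry determines this complexity up to a polynomial. The upper bound uses a set-valued projective Legendre transform in place of a barrier function. It applies to bodies with $\rho\le\sqrt2$ on which every self-concordant barrier has parameter at least a constant times the dimension.

## 1. INTRODUCTION

Karmarkar's algorithm [K] moves the current point to the center of a simplex by a projective transformation and optimizes over the inscribed ball. The factor $n$ in its iteration bound is the ratio of the circumscribed radius to the inscribed radius. Lagarias [La] developed centering by a projective transformation for general systems of linear inequalities, and obtained from it the projective Legendre transform and a connection with Hilbert geometry. He suggested that the Hilbert metric might yield running time bounds for interior-point algorithms.

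The later theory measures a feasible set in another way. If a convex body has a self-concordant barrier with parameter $\nu$, then $O(\sqrt\nu\log(\nu/\varepsilon))$ Newton steps suffice to optimize over its sections from a well-centered start [NN]. This is only an upper bound, and it concerns one class of methods. The present paper gives upper and lower bounds which hold for each convex body separately. They show that, in the model described next, the cost is governed by projective centering and Hilbert geometry, and is not governed by the barrier parameter.

Let $C\subset\mathbf R^n$ be a convex body with $0\in\operatorname{Int}(C)$. We consider the problem

$$\text{minimize }\langle c,x\rangle;\qquad x\in C\cap L,\tag{1.1}$$

where $L$ is a linear subspace. A Newton step for any barrier amounts to projecting a vector orthogonally onto $L$ in some Euclidean norm. A *projection algorithm* is a deterministic algorithm which knows $C$ and $c$ and learns about $L$ only through such projections. It may choose the vectors and the norms freely and adaptively. We count projections only. Calculations which involve $C$ but not $L$ are free, as evaluations of the universal barrier are in the iteration count of [NN]. We do not claim that they can be done efficiently for every $C$.

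Let $B$ be the Euclidean unit ball. For $x\in\operatorname{Int}(C)$ let $\rho(x)$ be the infimum of those $R$ for which some projective transformation $\Phi$ satisfies

$$\Phi(x)=0,\qquad B\subset\Phi(C)\subset RB .$$

The *centering ratio* of $C$ is $\rho=\rho(C)=\sup_x\rho(x)$. It equals $1$ for an ellipsoid and $n$ for a simplex. Let $N(C,\varepsilon)$ be the number of projections needed to solve (1.1) to relative accuracy $\varepsilon$, in the worst case over centered projective images of $C$ (see §2C). These images are cross-sections of one cone, so they are all instances of conic programming over that cone. The main result, proved in §§5 and 6, is that

$$\kappa_1\sqrt{\rho}\;\le\;N(C,\varepsilon)\;\le\;\kappa_2\,\rho\log(2\rho/\varepsilon);\qquad 0<\varepsilon\le\tfrac12,\tag{1.2}$$

for every convex body, where $\kappa_1,\kappa_2>0$ are absolute constants.

The two sides of (1.2) have the form of Renegar's bound [R] and of Karmarkar's bound. In §7 we show that both occur. For linear and semidefinite programming the left side is correct up to the logarithm. There are other bodies, with $\rho$ arbitrarily large, which require a constant times $\rho$ projections. Hence the improvement from $\rho$ to $\sqrt\rho$ does not extend to general convex bodies.

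The centering ratio can be estimated from the Hilbert metric. Let $D(C)$ be the supremum of the Banach–Mazur distances from the tangent norms of that metric to Euclidean space. In §4 we prove

$$D(C)\le\rho(C)\le162\,D(C)^3.\tag{1.3}$$

The tangent norms are symmetric, so the substance of (1.3) is that they nevertheless control the asymmetry which remains after centering.

We note three consequences. First, a family of bodies of arbitrary dimensions satisfies $N(C,\varepsilon)=O(\log(1/\varepsilon))$ uniformly if and only if $D(C)$ is bounded on the family. Second, the cost of low accuracy controls the cost of high accuracy: if $N=N(C,1/2)$, then $N(C,\varepsilon)=O(N^2\log(2N/\varepsilon))$. Third, a small barrier parameter is not necessary for fast convergence. In §8 we give bodies in $\mathbf R^{n+1}$, with $\rho$ as close to $1$ as desired, whose barrier parameters grow linearly in $n$.

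Earlier lower bounds for interior-point methods, such as those of Powell [P], Todd and Ye [TY], Deza, Nematollahi and Terlaky [DNT], and Allamigeon et al. [ABGJ, AGV], construct special linear programs for specified methods or for methods staying near a central path. Our lower bound holds for every body and every projection algorithm. It uses a resisting oracle in the manner of Nemirovski [Ne], with the added difficulty that the algorithm may change the inner product at every step. It does not apply to randomized algorithms or to algorithms which read the constraint matrix in other ways.

Projective transformations were used for preconditioning by Belloni and Freund [BF], and Hildebrand [H1, H2] related barrier parameters to cross-ratios and projective geometry. The closest precedents for our upper bound concern $\ell_p$ regression. Bubeck, Cohen, Lee and Li [BCLL] combined a homotopy with accelerated gradient steps and proved that this beats the bound from any self-concordant barrier; see also [AKPS]. Long steps with a first-order inner iteration are also used for linear programming in [X]. We do not improve the bounds for these particular problems.

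Definitions and quoted results are collected in §2. The set-valued projective Legendre transform is constructed in §3, and §4 relates it to Hilbert geometry. The algorithm is in §5 and the lower bound in §6. The extremal examples occupy §7, and §8 makes the comparison with barriers.

## 2. CONES, HILBERT NORMS, AND PROJECTION ALGORITHMS

A *Euclidean norm* $|\cdot|$ is any norm coming from an inner product, and $|\cdot|_*$ is its dual. The annihilator of a subspace $F$ is $F^\perp$.

**A. Bodies and cones.** To $C$ associate the cone $K=\{(t,tu):t\ge0,\ u\in C\}$ in $V=\mathbf R\times\mathbf R^n$, with dual cone $K^*\subset V^*$. Write $x\le y$ if $y-x\in K$, and order $V^*$ by $K^*$. Points of $\operatorname{Int}(C)$ correspond to rays of $\operatorname{Int}(K)$. If $x\in\operatorname{Int}(K)$, $s\in\operatorname{Int}(K^*)$ and $\langle s,x\rangle=1$, put

$$C(x,s)=\{u\in\ker s: x+u\in K\}.$$

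Up to linear isomorphism these are exactly the bounded projective images of $C$ in which $x$ goes to $0$. The hyperplane sent to infinity is $\ker s$.

**B. The Hilbert norm.** For $x\in\operatorname{Int}(K)$ let $\Sigma_x=\{\sigma\in K^*:\langle\sigma,x\rangle=1\}$, and put

$$\|h\|_x=\max_{\sigma\in\Sigma_x}|\langle\sigma,h\rangle|=\min\{t:-tx\le h\le tx\},$$

$$H_x(h)=\max_{\sigma\in\Sigma_x}\langle\sigma,h\rangle-\min_{\sigma\in\Sigma_x}\langle\sigma,h\rangle .$$

Then $H_x$ is the tangent norm of the Hilbert metric on $V/\mathbf Rx$. If $g$ is the gauge of $C(x,s)$, then $g(u)=\max_{\sigma\in\Sigma_x}\langle\sigma,-u\rangle$, so

$$H_x(u)=g(u)+g(-u);\qquad u\in\ker s.\tag{2.1}$$

The number $D=D(C)$ is the least one such that for every $x$ some Euclidean norm $[\,\cdot\,]$ on $V/\mathbf Rx$ satisfies $H_x\le[\,\cdot\,]\le DH_x$. John's theorem [J] gives $D\le\sqrt n$.

**C. Projection algorithms.** A *query* consists of a Euclidean norm on $\mathbf R^n$ and a vector $v$. Its answer is the point of $L$ nearest to $v$ in that norm. Let $\operatorname{opt}(L)\le0$ be the optimal value of (1.1). A projection algorithm for $(C,c)$ *attains the fraction* $\theta\in[0,1]$ if for every subspace $L$ it returns a point $x\in C\cap L$ with $\langle c,x\rangle\le\theta\operatorname{opt}(L)$.

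A projective image $C'$ of $C$ is *centered* if $B\subset C'\subset4\rho(C)B$. We define $N(C,\varepsilon)$ as the least $k$ such that, for every centered image $C'$ and every $c$, some projection algorithm for $(C',c)$ attains the fraction $1-\varepsilon$ with at most $k$ queries.

**D. Quoted results.** We use the fixed point theorems of Brouwer and Kakutani and the following facts.

(i) Let $f$ be a convex function with $1$-Lipschitz gradient on a Euclidean affine space, with a minimizer $z^*$. From $z_0$, the accelerated gradient method finds with $k$ gradient evaluations a point $z_k$ with $f(z_k)-f(z^*)\le2|z_0-z^*|^2/(k+1)^2$. See [N] and [BT, Theorem 4.4].

(ii) Let $s_1(M)\ge s_2(M)\ge\cdots$ be the singular values of a matrix $M$, let $\|M\|_1$ be their sum, and let $\|M\|_F$ be the Frobenius norm. Then $\|SY^T\|_1\le\|S\|_F\|Y\|_F$. If $M'-M$ has rank at most $q$, then $s_l(M')\ge s_{l+q}(M)$.

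(iii) Let $1<p<\infty$ and $\eta=|1/2-1/p|$. The Banach–Mazur distance from $\ell_p^n$ to Euclidean space is $n^\eta$. A $d$-dimensional subspace of $\ell_p^n$ has distance at most $d^\eta$ from Euclidean space and is the range of a projection of norm at most $d^\eta$ [Le]. The least constant $\gamma_2(T)$ of a factorization of an operator $T$ through Euclidean space is a norm in $T$ [TJ]. For $p\ge2$ and $1/p+1/q=1$ one has the standard inequalities

$$\|x+h\|_p^2\le\|x\|_p^2+\langle\nabla\|x\|_p^2,h\rangle+(p-1)\|h\|_p^2,\tag{2.2}$$

$$\|s+w\|_q^q+\|s-w\|_q^q\le2\|s\|_q^q+2\|w\|_q^q.\tag{2.3}$$

(iv) A $\nu$-self-concordant barrier $F$ on an open convex set $\Omega$ containing no line is $C^3$, has positive definite Hessian, and satisfies $|F'''[h,h,h]|\le2F''[h,h]^{3/2}$. For $z_0\in\Omega$, $z\in\overline\Omega$ and $0<\theta\le1$,

$$\langle F'(z_0),z-z_0\rangle\le\nu,\qquad F(\theta z_0+(1-\theta)z)\le F(z_0)+\nu\log(1/\theta).\tag{2.4}$$

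A barrier for $C$ with parameter $\nu$ yields one for $K$ with parameter $O(\nu)$, and restriction to an affine subspace does not increase the parameter. See [NN, §2.3 and Proposition 5.1.4].

## 3. THE PROJECTIVE LEGENDRE TRANSFORM OF A CONVEX BODY

For $\mu>0$ let $G_\mu$ be the set of pairs $(x,s)\in V\times V^*$ for which some Euclidean norm on $V$ satisfies

$$\sqrt\mu\,|y|\le\langle s,y\rangle\ \text{ for all }y\in K,\qquad \sqrt\mu\,|\sigma|_*\le\langle\sigma,x\rangle\ \text{ for all }\sigma\in K^*.\tag{3.1}$$

We say that the norm *certifies* the pair. Condition (3.1) is equivalent to

$$x+h\in K\ \text{ if }|h|\le\sqrt\mu,\qquad s+w\in K^*\ \text{ if }|w|_*\le\sqrt\mu.\tag{3.2}$$

In particular $x$ and $s$ are interior points. Taking $h=-\sqrt\mu\,y/|y|$ gives

$$\mu y\le\langle s,y\rangle\,x;\qquad y\in K.\tag{3.3}$$

The sets $G_\mu$ decrease with $\mu$, and $G_\mu+K\times K^*=G_\mu$. Rescaling the norm shows that $(x,s)\in G_\mu$ implies $(ax,bs)\in G_{ab\mu}$ for $a,b>0$.

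For the orthant, $G_\mu$ is given by $x_is_i\ge\mu$, the inequalities of the wide neighborhood of [KMY]. Norms adapted to a primal-dual pair in a general cone are constructed from barriers in [MT]. No barrier is used here.

**Lemma 3.1.** *The set $G_\mu$ is closed and convex.*

*Proof.* Along a convergent sequence of pairs the certifying norms and their duals stay bounded, since $K$ and $K^*$ span. A subsequence of the norms therefore converges to a Euclidean norm, which certifies the limit.

Now let two pairs be certified by $|\cdot|_1$ and $|\cdot|_2$. Choose coordinates in which $|y|_1^2=\sum a_iy_i^2$ and $|y|_2^2=\sum b_iy_i^2$, and put $|y|^2=\sum\sqrt{a_ib_i}\,y_i^2$. By the Cauchy–Schwarz inequality,
$$|y|\le(|y|_1|y|_2)^{1/2}\le\tfrac12(|y|_1+|y|_2).$$
The same holds for the dual norms, so $|\cdot|$ certifies the midpoint. $\square$

For $x\in\operatorname{Int}(K)$ define

$$r(x)=\min\{\langle s,x\rangle:(x,s)\in G_1\},\qquad r=\sup_x r(x).$$

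By (3.3), $r(x)\ge1$.

**Lemma 3.2.** *If $\langle s,x\rangle=1$ and $(x,Rs)\in G_1$, then $C(x,s)$ lies between the balls of radii $1$ and $2R$ of the certifying norm. Moreover*

$$\rho(x)/2\le r(x)\le1+\rho(x).$$

*Proof.* The inner inclusion follows from (3.2). For $u\in C(x,s)$ we have $|u|\le|x+u|+|x|\le2R$. This also gives $\rho(x)\le 2r(x)$.

Conversely, suppose that $B\subset C(x,s)\subset RB$ for a Euclidean norm $|\cdot|_0$ on $\ker s$. Put

$$|tx+u|^2=(1+R)t^2+(1+R^{-1})|u|_0^2 .$$

On $K$ we have $|u|_0\le Rt$, so $|tx+u|\le(1+R)t$. An element $(\lambda,w)$ of $K^*$ has $|w|_{0*}\le\lambda$, so its dual norm is at most $\lambda$. Hence $(x,(1+R)s)\in G_1$. $\square$

Theorem 4.1, whose proof is independent of this section, shows that $\rho$, and hence $r$, is finite. The *projective Legendre transform* of $C$ is the set-valued mapping

$$\Psi(x)=\{s:(x,s)\in G_1,\ \langle s,x\rangle=r\}.$$

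Its values are nonempty, compact and convex, and its graph is closed. Sending the kernel of any $s\in\Psi(x)$ to infinity centers $x$ with ratio at most $2r$.

To see the relation with [La], let $K$ be defined by $m$ inequalities $\ell_j\ge0$. The covector $s=\sum\ell_j/\ell_j(x)$ is the projective Legendre transform of [La] in homogeneous coordinates. The norm $|y|^2=\sum\ell_j(y)^2/\ell_j(x)^2$ certifies that $(x,s)\in G_1$, and $\langle s,x\rangle=m$.

We do not assume that $\Psi$ contains the gradient of any function. It has a central path nonetheless.

**Theorem 3.3.** *Let $\bar x\in\operatorname{Int}(K)$ and $\bar s\in\operatorname{Int}(K^*)$, and let $E$ be a subspace of $V$. For every $\mu>0$ there are $x\in\bar x+E$ and $s\in\bar s+E^\perp$ with $s\in\mu\Psi(x)$. Thus $(x,s)\in G_\mu$ and $\langle s,x\rangle=r\mu$.*

*Proof.* Put $\Gamma=r\mu+\langle\bar s,\bar x\rangle$ and $\theta=\mu/(2\Gamma)<1$. The sets

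$$X=\{x\in\bar x+E:\ x\ge\theta\bar x,\ \langle\bar s,x\rangle\le2\Gamma\},\qquad S=\{s\in K^*:\langle s,\bar x\rangle\le r\mu/\theta\}$$

are compact and convex. We have $\bar x\in X\subset\operatorname{Int}(K)$, and $\mu\Psi(x)\subset S$ for $x\in X$. Kakutani's theorem applies to

$$(x,s)\mapsto\Big(\operatorname*{argmax}_{y\in X}\,\langle s-\bar s,y\rangle\Big)\times\mu\Psi(x).$$

At a fixed point, comparison of $x$ with $\bar x$ gives $\langle s,\bar x\rangle+\langle\bar s,x\rangle\le\Gamma$. Hence $\langle\bar s,x\rangle<2\Gamma$, and (3.3) with $y=\bar x$ gives $x\ge2\theta\bar x$. So $x$ is interior to $X$ relative to $\bar x+E$. Since it maximizes $s-\bar s$ there, $s-\bar s\in E^\perp$. $\square$

The case $E=V$ says that $\Psi$ maps onto $\operatorname{Int}(K^*)$, which is the analogue of the surjectivity in [La, Theorem 3.2]. It follows that $K$ and $K^*$ have the same value of $r$.

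## 4. THE CENTERING RATIO AND HILBERT GEOMETRY

**Theorem 4.1.** *Let $C$ be a convex body and $D=D(C)$. Every point of $\operatorname{Int}(C)$ can be sent to $0$ by a projective transformation whose image $C'$ is bounded and satisfies $-C'\subset162D^2\,C'$. Furthermore*

$$D\le\rho(C)\le162D^3.$$

The order $D^2$ is best possible, since a simplex has $D\le\sqrt n$ and asymmetry at least $n$ about every point. The best exponent in the upper bound for $\rho$ therefore lies between $2$ and $3$. We do not know its value.

The proof depends on the following lemma, whose sampling argument is modeled on those of [Cl] and [CLM].

**Lemma 4.2.** *If $x\in\operatorname{Int}(K)$ is a finite sum of elements $z_i\in K$, then $\sum\|z_i\|_x\le162D^2$.*

*Proof.* Let $x'\in\operatorname{Int}(K)$ be arbitrary. Choose $\sigma\in\Sigma_{x'}$, and choose $[\,\cdot\,]$ as in §2B. Since $\|h\|_{x'}\le|\langle\sigma,h\rangle|+H_{x'}(h)$ and $H_{x'}\le2\|\cdot\|_{x'}$, the Euclidean norm $|h|^2=2\langle\sigma,h\rangle^2+2[h]^2$ satisfies

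$$\|h\|_{x'}^2\le|h|^2\le10D^2\|h\|_{x'}^2 .$$

If $y_j\in K$ and $\sum y_j\le x'$, then $\|\sum\pm y_j\|_{x'}\le1$ for all signs. Averaging $|\sum\pm y_j|^2$ over the signs gives

$$\sum\|y_j\|_{x'}^2\le10D^2.\tag{4.1}$$

Let $a=\sum\|z_i\|_x$, with zero terms discarded, and let $k=\lceil80D^2\rceil$. Let $y_1,\dots,y_k$ be independent, each equal to $az_i/\|z_i\|_x$ with probability $\|z_i\|_x/a$. Then $\mathbf Ey_j=x$ and $\|y_j\|_x=a$.

Apply (4.1) at the random point $x'=x+y_1+\dots+y_k$. By symmetry $\mathbf E\|y_k\|_{x'}^2\le1/8$, so $y_k\le x'/2$ with probability at least $1/2$. Hence there is a value $y$ of $y_k$ such that

$$y\le x+y_1+\dots+y_{k-1}$$

with probability at least $1/2$. The right side always lies in $K$, so taking expectations gives $y/2\le kx$. Therefore $a\le2k\le162D^2$. $\square$

*Proof of Theorem 4.1.* If $B\subset C(x,s)\subset RB$, then (2.1) gives $2|u|/R\le H_x(u)\le2|u|$. Thus $D\le\rho$.

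Fix $x$ and put $A=162D^2$. For $y\in K$ let $p(y)$ be the supremum of $\sum\|z_i\|_x$ over finite decompositions $y=\sum z_i$ in $K$. This function is superadditive and positively homogeneous. By Lemma 4.2, $p(x)\le A$, so $p$ is finite and concave on $K$. A supergradient at $x$ is a linear function which majorizes $p$ and agrees with it at $x$. Normalizing it gives a covector $s$ with

$$\langle s,x\rangle=1,\qquad\|y\|_x\le A\langle s,y\rangle\ \text{ for }y\in K.$$

Thus $s\in\operatorname{Int}(K^*)$, and $\langle\sigma,u\rangle\le A-1$ for all $u\in C(x,s)$ and $\sigma\in\Sigma_x$. The gauge of $C(x,s)$ therefore satisfies $g(-u)\le(A-1)g(u)$, which is the first assertion. Now (2.1) gives $g\le H_x\le Ag$. Hence $g\le[\,\cdot\,]\le ADg$, and $\rho(x)\le AD$. $\square$

## 5. PATH FOLLOWING WITHOUT A BARRIER

**Theorem 5.1.** *Let $C$ be a convex body with $B\subset C\subset\omega B$ and centering ratio $\rho$, and let $0<\varepsilon<1$. For every $c$ there is a projection algorithm for (1.1) which attains the fraction $1-\varepsilon$ with*

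$$O(\rho\log(2\rho\omega/\varepsilon))$$

*queries. The implied constant is absolute.*

With $\omega=4\rho$ this is the right side of (1.2).

Put $e=(1,0)\in V$, $\ell=(1,0)\in V^*$ and $E=\{0\}\times L$. Call $(x,s)$ *feasible for* $c$ if $x\in e+E$ and $s\in(0,c)+E^\perp$. If in addition $x=(1,u)\in K$ and $s\in K^*$, then

$$0\le\langle c,u\rangle-\operatorname{opt}(L)\le\langle s,x\rangle.\tag{5.1}$$

Projection onto $E$ in a Euclidean norm on $V$ takes one query, after a preliminary projection onto $\{0\}\times\mathbf R^n$. So does projection onto $E^\perp$ in the dual norm, since the norm identifies $E^\perp$ with the orthogonal complement of $E$.

**Lemma 5.2.** *Let $(\bar x,\bar s)\in G_\mu$ be a given feasible pair with $\langle\bar s,\bar x\rangle\le8r\mu$, and let $\mu/2\le\mu'\le2\mu$. With at most $2688r$ queries one can find a feasible pair $(x,s)\in G_{\mu'}$ with $\langle s,x\rangle\le4r\mu'$.*

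*Proof.* Write $\bar z=(\bar x,\bar s)$. Take a certifying norm for $\bar z$, and give $V\times V^*$ the norm $\|(h,w)\|^2=|h|^2+|w|_*^2$. The feasible pairs form the affine space $Z=\bar z+E\times E^\perp$. On $Z$ the quantity $\langle s,x\rangle$ equals the affine function

$$\gamma(x,s)=\langle\bar s,x\rangle+\langle s,\bar x\rangle-\langle\bar s,\bar x\rangle .$$

We must therefore find a point of $Z$ in

$$T=\{z\in G_{\mu'}:\gamma(z)\le4r\mu'\}.$$

This set is closed and convex by Lemma 3.1, and it is known without further queries.

Theorem 3.3 shows that there is $z^\circ=(x^\circ,s^\circ)\in Z\cap G_{2\mu'}$ with $\gamma(z^\circ)=2r\mu'$. We claim that $T$ contains the ball of radius $\delta=\sqrt\mu/24$ about the point $z^*=\frac{23}{24}z^\circ+\frac1{24}\bar z$ of $Z$. A point of this ball has the form $\frac{23}{24}z^\circ+\frac1{24}z'$ with $\|z'-\bar z\|\le\sqrt\mu$. By (3.2) both $z'$ and $2\bar z-z'$ lie in $K\times K^*$. The first fact puts our point in $G_{\mu'}$, since $2(23/24)^2>1$. The second gives $\gamma(z')\le3\langle\bar s,\bar x\rangle\le48r\mu'$, so $\gamma$ is at most $4r\mu'$ at our point. This proves the claim.

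Next, (3.1) gives

$$\sqrt\mu\,\|z^\circ\|\le\langle\bar s,x^\circ\rangle+\langle s^\circ,\bar x\rangle=\gamma(z^\circ)+\langle\bar s,\bar x\rangle\le12r\mu ,$$

and similarly $\sqrt\mu\,\|\bar z\|\le16r\mu$. Hence $\|z^*-\bar z\|\le28r\sqrt\mu=672r\delta$.

Let $T^-$ be the closed convex set of centers of balls of radius $\delta$ contained in $T$. The function $\frac12\operatorname{dist}(z,T^-)^2$ is convex, has $1$-Lipschitz gradient, and vanishes at $z^*$. Minimize it on $Z$ by the method of §2D(i), starting from $\bar z$. Each gradient along $Z$ costs two queries. After $k=\lfloor1344r\rfloor$ steps,

$$\operatorname{dist}(z_k,T^-)\le2\|z^*-\bar z\|/(k+1)\le\delta,$$

so $z_k\in T\cap Z$. $\square$

*Proof of Theorem 5.1.* Use one query to replace $c$ by its orthogonal projection onto $L$ in the standard norm. If this is zero, return $0$. Otherwise scale it to unit length, so that $\operatorname{opt}(L)\le-1$.

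Choose $s_0=(r,c_0)\in\Psi(e)$. Since $B\subset C$, the length of $c_0$ is at most $r$. The pair $(e,s_0)$ lies in $G_1$ and is feasible for the auxiliary objective $c_0$. Put $M=(r+1)\omega$. Use Lemma 5.2 repeatedly to double $\mu$ until $4M\le\mu<8M$, and let $(x,s)$ be the resulting pair.

We now change the objective. The covector $w=(0,c-c_0)$ satisfies $M\ell\pm w\in K^*$. Applying (3.1) to these two covectors gives $|w|_*\le M/\sqrt\mu\le\sqrt\mu/4$. By (3.2),

$$\tfrac34s\le s+w\le\tfrac54s .$$

Thus $(x,s+w)$ is feasible for $c$, lies in $G_{3\mu/4}$, and has $\langle s+w,x\rangle\le5r\mu\le8r(3\mu/4)$.

Use Lemma 5.2 repeatedly to halve the parameter until it is at most $\varepsilon/(4r)$. By (5.1) the final point has value at most $\operatorname{opt}(L)+\varepsilon\le(1-\varepsilon)\operatorname{opt}(L)$. The lemma was used $O(\log(2r\omega/\varepsilon))$ times, and $r\le2\rho$. $\square$

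## 6. A LOWER BOUND FOR EVERY CONVEX BODY

**Theorem 6.1.** *Every convex body $C$ has a centered projective image $C'$ and an objective $c\ne0$ with the following property. If a projection algorithm for $(C',c)$ attains the fraction $\theta$ with at most $k$ queries, then*

$$\theta\le3\cdot10^7\,k^2/\rho(C).$$

Taking $\theta=1/2$ gives the left side of (1.2). The constant has not been optimized.

We answer the queries so that two subspaces remain possible. The first contains no good feasible point, and the second contains a very good one. A *position* $(U,W,x,s)$ consists of subspaces $U\subset\mathbf R^n$ and $W\subset(\mathbf R^n)^*$, a vector $x$ and a covector $s$, with

$$U\subset W^\perp,\qquad x\in W^\perp,\qquad s\in U^\perp,\qquad\langle s,x\rangle=1.$$

A subspace $L$ is *consistent* with the position if $U\subset L\subset W^\perp$.

Suppose that all consistent subspaces give the same answers throughout a run of the algorithm. Then for $a,b>0$,

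$$\langle c,x\rangle=-1,\quad x\in aC',\quad s+c\ge-b\text{ on }C'\qquad\Longrightarrow\qquad\theta\le ab.\tag{6.1}$$

Indeed, the choice $L=U$ shows that the output lies in $C'\cap U$, where $c=s+c\ge-b$. The choice $L=W^\perp$ gives the same output and has $\operatorname{opt}(L)\le-1/a$. In (6.1) we may replace $c$ by any positive multiple, since this does not affect $\theta$.

**Lemma 6.2.** *Let a position $(U,W,x,s)$ and a query with norm $|\cdot|$ be given. There are a space $F$ of covectors and a space $F'$ of vectors, each of dimension at most $\dim U+\dim W+3$, with the following property. If*

$$u\in F^\perp,\qquad w\in F'^\perp,\qquad\langle w,u\rangle=0,\qquad|u|\,|w|_*\ge2,$$

*then $U$ and $W$ can each be enlarged by at most one dimension to give a position $(U',W',x+u,s+w)$ all of whose consistent subspaces give the same answer to the query.*

*Proof.* Identify vectors with covectors by means of the query norm, and let $v$ be the query vector. Take $F=F'=U+W+\operatorname{span}(x,s,v)$. Let $\bar x,\bar s,\bar v$ be the components of $x,s,v$ in $H=(U+W)^\perp$. Put $X=\bar x+u$ and $S=\bar s+w$. These lie in $H$, and $\langle S,X\rangle=\langle s+w,x+u\rangle=1$.

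If $\bar v=0$, no enlargement is needed. Otherwise we may assume $|\bar v|=1$. Note that $\dim H\ge3$, since $\bar v,u,w$ are orthogonal and nonzero.

Let $p=\langle\bar x,\bar v\rangle$, $q=\langle\bar s,\bar v\rangle$, $x_1=\bar x-p\bar v$ and $s_1=\bar s-q\bar v$. Then $\langle x_1,s_1\rangle=1-pq$, and

$$|x_1+u|\,|s_1+w|\ge|x_1||s_1|+|u||w|\ge|1-pq|+2 .$$

The Gram determinant of $X,S,\bar v$ is therefore

$$|x_1+u|^2|s_1+w|^2-(1-pq)^2\ge4|1-pq|+4\ge4pq .$$

Replace the two entries $q$ of this Gram matrix by $-q$. This lowers the determinant by $4pq$ and changes no other principal minor, so the new matrix is positive semidefinite. Hence there is a unit vector $v'\in H$ with $\langle v',X\rangle=p$ and $\langle v',S\rangle=-q$.

The vectors $a=(\bar v+v')/2$ and $b=(\bar v-v')/2$ are orthogonal and have sum $\bar v$. Also $a\perp S$ and $b\perp X$. Take $U'=U+\mathbf Ra$ and $W'=W+\mathbf Rb$. Every consistent subspace answers with $a$ plus the component of $v$ in $U$. $\square$

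To apply this lemma we need vectors and covectors whose lengths have a large product in every Euclidean norm, even after a few linear conditions are imposed. They come from a projective version of John's contact point argument [J].

**Lemma 6.3.** *Let $e\in\operatorname{Int}(K)$ and $R=r(e)$. Choose $\ell$ with $\langle\ell,e\rangle=1$ and $(e,R\ell)\in G_1$. There are finitely many $y_i\in K$ with $\langle\ell,y_i\rangle=1$, finitely many $\sigma_j\in\Sigma_e$, and positive probability weights $\beta_i$ and $\alpha_j$, with the following properties.*

(a) $\sum\beta_iy_i=e$.

(b) *Let $I,J$ be index sets with $\beta(I),\alpha(J)\ge15/16$. Let $\tilde u_i$ $(i\in I)$ be vectors and $\tilde w_j$ $(j\in J)$ covectors such that the matrix $(\langle\tilde w_j,\tilde u_i\rangle-\langle\sigma_j,y_i\rangle)$ has rank at most $R/16$. Then in every Euclidean norm*

$$\max_{i\in I}|\tilde u_i|\cdot\max_{j\in J}|\tilde w_j|_*\ge R/4 .$$

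*Proof.* Let $Y=\{y\in K:\langle\ell,y\rangle=1\}$. Scale the certifying norm so that $|y|^2\le R$ on $Y$ and $|\sigma|_*^2\le R$ on $\Sigma_e$, and use it to identify $V$ with $V^*$. Let $Y_0$ and $\Sigma_0$ be the sets where equality holds. They are nonempty by the minimality of $R$.

We claim that $0$ lies in the convex hull of the compact set

$$\{(yy^T-\sigma\sigma^T,\ y-e):y\in Y_0,\ \sigma\in\Sigma_0\}.$$

If not, there are a symmetric matrix $Q$ and a covector $w$ such that

$$y^TQy-\sigma^TQ\sigma-2R\langle w,y-e\rangle<0\quad\text{on }Y_0\times\Sigma_0 .\tag{6.2}$$

Subtracting a multiple of $\ell$, we may assume $\langle w,e\rangle=0$. With $P_t=\mathrm{Id}+tQ$, consider on $Y\times\Sigma_e$ the function

$$\frac{y^TP_ty}{\langle\ell+tw,y\rangle^2}\cdot\sigma^TP_t^{-1}\sigma .$$

At $t=0$ it attains its maximum $R^2$ exactly on $Y_0\times\Sigma_0$, and there its $t$-derivative is $R$ times the left side of (6.2). By compactness its maximum is less than $R^2$ for small $t>0$. A multiple of the norm defined by $P_t$ then certifies $(e,R'(\ell+tw))\in G_1$ for some $R'<R$. This contradiction proves the claim.

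Taking marginals gives weights satisfying (a) and

$$\sum\beta_iy_iy_i^T=\sum\alpha_j\sigma_j\sigma_j^T=:P,\qquad\operatorname{tr}P=R.$$

Let $M$ be the matrix with entries $\sqrt{\alpha_j\beta_i}\,\langle\sigma_j,y_i\rangle$. Its nonzero singular values are the nonzero eigenvalues of $P$, so $\|M\|_1=R$. Since $0\le\langle\sigma_j,y_i\rangle\le R$ and $\sum_i\beta_i\langle\sigma_j,y_i\rangle=1$, we also have $\|M\|_F^2\le R$.

By §2D(ii), deleting the columns outside $I$ lowers $\|M\|_1$ by at most $\sqrt R\sqrt{R/16}=R/4$. The same is true of the rows outside $J$. So the remaining submatrix has trace norm at least $R/2$. Its $\lfloor R/16\rfloor$ largest singular values have sum at most $\sqrt{R/16}\,\|M\|_F\le R/4$. Hence the matrix $(\sqrt{\alpha_j\beta_i}\,\langle\tilde w_j,\tilde u_i\rangle)$ has trace norm at least $R/4$. By §2D(ii) this trace norm is at most $\max|\tilde u_i|\cdot\max|\tilde w_j|_*$. $\square$

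The next lemma imposes the linear conditions with small corrections. It is a form of the coherence-reducing reweighting of [CLM].

**Lemma 6.4.** *Let $\beta$ be a measure with positive weights on a finite set $\Omega$, and let $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\beta)$. Let $\mathcal F$ be a space of functions on $\Omega$ of dimension at most $d$, and let $\Lambda>0$. There are $\Omega'\subset\Omega$ with $\beta(\Omega\setminus\Omega')\le d/\Lambda$ and functions $h_i$ $(i\in\Omega')$, spanning a space of dimension at most $d$, such that*

$$(h_i,f)=f(i)\ \text{ for }f\in\mathcal F,\qquad|h_i|\le\Lambda,\qquad\|h_i\|^2\le\Lambda,$$

$$\sum_{i\in\Omega'}\beta_i(h_i,g)^2\le\|g\|^2\ \text{ for all }g.$$

*Proof.* Let $a_l\in\mathbf R^d$ list the values at $l$ of $d$ functions spanning $\mathcal F$. Fix $\delta>0$. By Brouwer's theorem, applied to the matrix interval between $\delta\,\mathrm{Id}$ and $\delta\,\mathrm{Id}+\sum\beta_la_la_l^T$, there is a solution of

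$$M=\delta\,\mathrm{Id}+\sum\beta_l\theta_la_la_l^T,\qquad\theta_l=\frac{\Lambda}{\max(\Lambda,\lambda_l)},\qquad\lambda_l=a_l^TM^{-1}a_l .$$

Multiplying by $M^{-1}$ and taking traces gives $\sum\beta_l\theta_l\lambda_l\le d$. Hence $\Omega'=\{i:\lambda_i\le\Lambda\}$ omits measure at most $d/\Lambda$.

For $i\in\Omega'$ put $h_i(l)=\theta_la_l^TM^{-1}a_i$. Then $|h_i(l)|\le\theta_l\sqrt{\lambda_l\lambda_i}\le\Lambda$ and $\|h_i\|^2\le\lambda_i\le\Lambda$. Given $g$, put $z=\sum\beta_l\theta_l\,g(l)\,a_l$. Since $\theta_i=1$ on $\Omega'$,

$$\sum_{i\in\Omega'}\beta_i(h_i,g)^2\le z^TM^{-1}z=\sum_l\beta_l\theta_l\,g(l)\,a_l^TM^{-1}z\le\|g\|\,(z^TM^{-1}z)^{1/2},$$

which gives the last inequality of the lemma. Finally $\sum_l\beta_lh_i(l)a_l=a_i-\delta M^{-1}a_i$, and the error term has length at most $\sqrt{\delta\Lambda}$. Let $\delta\to0$ along a sequence on which $\Omega'$ is constant and the $h_i$ converge. $\square$

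*Proof of Theorem 6.1.* If $k=0$ the output must be $0$, so $\theta=0$. If $n=1$ then $\rho=1$ and the bound is trivial for $k\ge1$. So assume $k\ge1$ and $n\ge2$.

Choose $e$ with $R=r(e)\ge r/2\ge\rho/4$, and apply Lemma 6.3. By Lemma 3.2 and $R\le2\rho$, the body $C'=C(e,\ell)$ is a centered image. Let $u_i=y_i-e$, and let $w_j$ be the restriction of $\sigma_j$ to $\ker\ell$. Then

$$u_i\in C',\qquad\sum\beta_iu_i=0,\qquad w_j\ge-1\text{ on }C',\qquad\langle\sigma_j,y_i\rangle=1+\langle w_j,u_i\rangle .$$

Let $\bar w=\sum\alpha_jw_j$. Choose $\hat x\ne0$ in $C'$ with $\langle\bar w,\hat x\rangle=0$, and choose any $c$ with $\langle c,\hat x\rangle<0$. These choices do not depend on $k$.

Put $\tau=\sqrt{8/R}$ and $m=360\tau k$. We shall prove $\theta\le6m^2$, which suffices since $6m^2\le3\cdot10^7k^2/\rho$. We may assume $6m^2<1$, and then $8k+1\le R/16$. Scale $c$ so that $\langle c,m\hat x\rangle=-1$.

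After $t$ queries we shall have a position with $\dim U,\dim W\le t$ and $\langle c,x\rangle=-1$, of the form

$$x=m\hat x+\tau\sum_{l=1}^tu_{i_l}-\sum_i\beta_ig(i)u_i,\qquad s+c=m\bar w+\tau\sum_{l=1}^tw_{j_l}-\sum_j\alpha_jg'(j)w_j ,\tag{6.3}$$

where

$$g\le m,\qquad g'\le m,\qquad\|g\|_{L^2(\beta)}^2\le576\tau^2kt,\qquad\|g'\|_{L^2(\alpha)}^2\le576\tau^2kt.\tag{6.4}$$

For $t=0$ take $U,W,g,g'$ to be zero.

Suppose $t<k$. Let $F,F'$ be given by Lemma 6.2 for the next query, whose norm is $|\cdot|$. Since $\|g\|\le24\tau k$, the set $\Omega=\{i:g(i)\le168\tau k\}$ omits measure at most $1/49$. Apply Lemma 6.4 on $\Omega$, with $d=4k$ and $\Lambda=192k$, to the functions $i\mapsto\langle b,u_i\rangle$ with $b\in F+\mathbf Rc$. Extend each $h_i$ by zero outside $\Omega$. The set

$$I=\{i\in\Omega':(h_i,g)\le7\|g\|\}$$

has $\beta(I)\ge1-\frac1{49}-\frac1{48}-\frac1{49}\ge\frac{15}{16}$. The vectors

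$$\tilde u_i=u_i-\sum_l\beta_lh_i(l)u_l;\qquad i\in I,$$

are annihilated by $F$ and by $c$. Let $i^*\in I$ maximize $|\tilde u_i|$.

Repeat this construction with $\alpha,w_j,g'$ in place of $\beta,u_i,g$, and with $F'+\mathbf R\tilde u_{i^*}$ in place of $F+\mathbf Rc$. This gives a set $J$, functions $h'_j$, covectors $\tilde w_j$, and an index $j^*$ maximizing $|\tilde w_j|_*$.

The differences $u_i-\tilde u_i$ span a space of dimension at most $4k$, and so do the $w_j-\tilde w_j$. Hence the matrix in Lemma 6.3(b) has rank at most $8k+1$, and

$$\tau^2|\tilde u_{i^*}|\,|\tilde w_{j^*}|_*\ge\tau^2R/4=2 .$$

We answer the query by Lemma 6.2, with $u=\tau\tilde u_{i^*}$ and $w=\tau\tilde w_{j^*}$.

The new position has the form (6.3), with $g+\tau h_{i^*}$ and $g'+\tau h'_{j^*}$ in place of $g$ and $g'$. The function $g$ changes only on $\Omega$, where it remains at most $(168+192)\tau k=m$. Its squared norm increases by at most

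$$14\tau\cdot24\tau k+192\tau^2k\le576\tau^2k .$$

The same holds for $g'$. This proves (6.4) for $t+1$.

When the algorithm stops, add $m\sum\beta_iu_i=0$ to the expression for $x$ in (6.3). This writes $x$ as a nonnegative combination of points of $C'$, of total weight at most $2m+25\tau k\le3m$. Likewise $s+c$ is a nonnegative combination of the $w_j$, of total weight at most $m+25\tau k\le2m$. Now (6.1) gives $\theta\le6m^2$. $\square$

## 7. BOTH EXPONENTS ARE ATTAINED

**A. Linear and semidefinite programming.** Let $C$ be the standard simplex with $m$ vertices, or the set of positive semidefinite $m\times m$ matrices of trace one, where $m\ge2$. Projective automorphisms act transitively on $\operatorname{Int}(C)$, and at the usual center the ratio of the radii is $m-1$. Every projective image has, through each interior point, a section which is a simplex with $m$ vertices. Its asymmetry is at least $m-1$, so $\rho=m-1$.

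The two-phase path-following method for the logarithmic barrier [R, NN] is a projection algorithm. Together with Theorem 6.1 it gives

$$\kappa_1\sqrt{m-1}\le N(C,\varepsilon)\le O(\sqrt m\log(m/\varepsilon)).$$

Thus the exponent on the left side of (1.2) cannot be increased.

**B. Bodies which need $\rho$ projections.** The remaining examples are built from the following lemma. In this subsection and in §8, $|\cdot|_2$ is the standard norm.

**Lemma 7.1.** *Let $f:\mathbf R^n\to\mathbf R$ be differentiable and positively homogeneous of degree two. Suppose that for some $a>0$ and $\lambda\ge1$, and all $x$ and $h$,*

$$a|h|_2^2\le f(x+h)-f(x)-\langle f'(x),h\rangle\le\lambda a|h|_2^2 .$$

*Then the body $C_f=\{(t,x):t^2+f(x)\le1\}$ is projectively equivalent to the epigraph of $f$, and $\rho(C_f)\le\sqrt\lambda$.*

*Proof.* The interior of the cone over $C_f$ is given by $u>0$ and $(u+t)(u-t)>f(x)$. Its section $u-t=1$ is the open epigraph.

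Consider a point at height $b>0$ above $(f(x_0),x_0)$. Translate $x_0$ to the origin, subtract the tangent function, and rescale the height by $1/b$ and the other coordinates by $\sqrt{a/b}$. The point goes to $(1,0)$, and the epigraph goes to a set between $\{t>\lambda|x|_2^2\}$ and $\{t>|x|_2^2\}$. The projective map

$$(t,x)\mapsto\Big(\frac{t-1}{t+1},\frac{2x}{t+1}\Big)$$

sends $(1,0)$ to $0$. It sends these two paraboloids to $\{t^2+\lambda|x|_2^2<1\}$ and to the open unit ball. $\square$

**Theorem 7.2.** *There are convex bodies $C$ with $\rho(C)$ arbitrarily large and $N(C,1/2)\ge\rho(C)/420$.*

*Proof.* Let $\Delta\ge200$. Define $p>2$ by $n^{1/2-1/p}=\Delta$, where $n$ is so large that $p\le3$ and $(8\Delta)^{1/2-1/p}\le2$. Take $C=C_f$ with

$$f(x)=\|x\|_p^2+\Delta^{-2}|x|_2^2 .$$

By (2.2), Lemma 7.1 applies with $\lambda=3\Delta^2$. The gauge of $C$ lies between $\|\cdot\|_p$ and $\sqrt3\|\cdot\|_p$ on $X=\ell_p^{n+1}$, so $D\ge\Delta/\sqrt3$. Hence

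$$\Delta/\sqrt3\le\rho\le\sqrt3\,\Delta .$$

The gauge also lies between $\sqrt2\,|\cdot|_2/\Delta$ and $\sqrt2\,|\cdot|_2$, so a dilate of $C$ is centered.

Let $c\ne0$, and consider an algorithm making at most $k$ queries, where $1\le k\le\Delta$. Put $\tau^2=20/\Delta$. Start from a position with $U$ and $W$ zero, $\|x\|_p=\tau$ and $s=-c$, where $c$ is scaled so that $\langle c,x\rangle=-1$.

For each query take $F,F'$ from Lemma 6.2, and let $|\cdot|$ be the query norm. Choose a unit vector $u$ of $X$, annihilated by $F+\mathbf Rc$, which maximizes $|u|$. Then choose a unit covector $w$ of $X^*$, annihilating $F'+\mathbf Ru$, which maximizes $|w|_*$.

Both spaces of conditions have dimension at most $4k$. By §2D(iii) there are projections $P,P'$ on $X$, of norm at most $3$ and corank at most $4k$, such that $P$ maps into $(F+\mathbf Rc)^\perp$ and the adjoint of $P'$ maps into $(F'+\mathbf Ru)^\perp$. Then

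$$|Pz|\le3|u|\,\|z\|_p,\qquad\|P'z\|_p\le3|w|_*|z| ,$$

so $\gamma_2(P'P)\le9|u||w|_*$. The operator $\mathrm{Id}-P'P$ has norm at most $10$ and rank at most $8k$, so $\gamma_2(\mathrm{Id}-P'P)\le20$. Therefore

$$\Delta\le\gamma_2(\mathrm{Id})\le9|u||w|_*+20,$$

and $\tau^2|u||w|_*\ge2$.

Lemma 6.2 thus applies to $\pm\tau u$ and $\pm\tau w$, with any signs. By (2.2) and (2.3) we can choose the signs so that $\|x\|_p^2$ increases by at most $2\tau^2$ and $\|s+c\|_q^q$ by at most $\tau^q$. At the end,

$$\|x\|_p\le\tau\sqrt{3k},\qquad\|s+c\|_q\le\tau k^{1/q}\le2\tau\sqrt k .$$

By (6.1), $\theta\le6\tau^2k=120k/\Delta\le210k/\rho$. For $k>\Delta$ this bound is trivial, and for $k=0$ we have $\theta=0$. Take $\theta=1/2$. $\square$

## 8. COMPARISON WITH SELF-CONCORDANT BARRIERS

If $K$ has a logarithmically homogeneous self-concordant barrier $F$ with parameter $\nu$, then the Hessian norm certifies $(x,-F'(x))\in G_1$ by the standard inclusions of [NN, §2.3]. Since $\langle-F'(x),x\rangle=\nu$, it follows that $\rho\le2\nu$. No dimension-free inequality holds in the opposite direction.

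**Theorem 8.1.** *Let $0<\delta\le1$ and $f(x)=\sum_{i=1}^n\big(x_i^2+\delta\max(x_i,0)^2\big)$. Then $\rho(C_f)\le\sqrt{1+\delta}$, so $N(C_f,\varepsilon)=O(\log(1/\varepsilon))$ uniformly in $n$. Every self-concordant barrier for $C_f$, or for its cone, has parameter at least $\kappa(\delta)n$, where $\kappa(\delta)>0$ depends only on $\delta$.*

The obstruction is the one found by Nemirovskii and Semenov [NS]: in high dimension, a function with bounded second derivatives need not be close to one with bounded third derivatives.

*Proof.* The first assertion follows from Lemma 7.1 and Theorem 5.1. For the second, by §2D(iv) it suffices to consider a $\nu$-self-concordant barrier $F$ on the epigraph $\Omega=\{(t,u):t>f(u)\}$.

Normalize $F$ to vanish at $z_0=(1,0)$. Let $0<\theta<1/3$ and $\lambda=\nu/\theta$, and define

$$\varphi(x)=\min_{(t,u)\in\Omega}\big(F(t,u)+\lambda t+\lambda|x-u|_2^2\big),\qquad g(x)=\min_u\big(f(u)+|x-u|_2^2\big).$$

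Here $g(x)=\sum g_1(x_i)$, where $g_1(\xi)$ equals $\frac{1+\delta}{2+\delta}\xi^2$ for $\xi\ge0$ and $\frac12\xi^2$ for $\xi\le0$.

We first compare $\varphi$ with $\lambda g$. The ball of radius $1/2$ about $z_0$ lies in $\overline\Omega$, so $|F'(z_0)|_2\le2\nu$ by (2.4). Convexity and $|u|_2\le(1+t)/2$ give $F(t,u)\ge-3\nu(1+t)$. Thus the minimum defining $\varphi$ is attained, and

$$\varphi(x)\ge-3\nu+(\lambda-3\nu)g(x).$$

For an upper bound let $u$ attain $g(x)$, and use the point $\theta z_0+(1-\theta)(f(u),u)$. By (2.4) and convexity,

$$\varphi(x)\le\nu\log(1/\theta)+\lambda g(x)+\lambda\theta(1+|x|_2^2).$$

Since $g(x)\le|x|_2^2$, we can fix $\theta$, depending only on $\delta$, so that

$$|\varphi(x)/\lambda-g(x)|\le\tfrac{\delta}{108}(1+|x|_2^2).\tag{8.1}$$

We next bound the third derivative. Let $\Theta(x,z)$, with $z=(t,u)$, be the expression minimized in $\varphi$. Its minimizer $z(x)$ is $C^2$ by the implicit function theorem. Put $\hat h=(h,z'(x)h)$. Differentiating the optimality condition shows that $\Theta''[\hat h,(0,\zeta)]=0$ for all $\zeta$. Hence

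$$\varphi''[h,h]=\Theta''[\hat h,\hat h],\qquad\varphi'''[h,h,h]=\Theta'''[\hat h,\hat h,\hat h].$$

The function $\Theta$ is the sum of $F$ and a convex quadratic, so $|\varphi'''[h,h,h]|\le2\varphi''[h,h]^{3/2}$. Also $\varphi-\lambda|x|_2^2$ is a minimum of affine functions of $x$, so $\varphi''[h,h]\le2\lambda|h|_2^2$. Therefore

$$|\varphi'''[h,h,h]|\le2(2\lambda)^{3/2}|h|_2^3.\tag{8.2}$$

Let $X$ have independent coordinates, each equal to $2/\sqrt n$ with probability $1/3$ and to $-1/\sqrt n$ with probability $2/3$. Then $\mathbf E|X|_2^2=2$ and

$$\mathbf Eg(X)-\mathbf Eg(-X)=\frac{\delta}{3(2+\delta)}\ge\frac\delta9 .$$

The variables $X_i$ and $-X_i$ have the same first two moments, and $\mathbf E|X_i|^3=\frac{10}3n^{-3/2}$. Replace the coordinates one at a time, as in Lindeberg's method. Taylor's formula and (8.2) give

$$|\mathbf E\varphi(X)-\mathbf E\varphi(-X)|\le7\lambda^{3/2}/\sqrt n .$$

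Combining this with (8.1) yields $\delta/9\le\delta/18+7\sqrt{\lambda/n}$. Hence $\nu=\theta\lambda\ge\theta(\delta/126)^2n$. $\square$
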